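# Common Zero Points of Maximal Monotone Operators with Vanishing Proximal Parameters: the Critical Exponent 1/4 in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammady, Ramazannejad, Bagheri and Shahkoohi proved weak convergence of an iteration for common zeros of finitely many maximal monotone operators under equilibrium, variational inequality and fixed point constraints. They keep all proximal parameters away from zero. We let these parameters vanish. In a Hilbert space, if the fixed point constraints are given by two nonexpansive mappings and the parameters and main weights have relative increments $O(1/n)$, a lower bound of order $n^{-1/4}$ suffices. This is sharp: for every parameter sequence that is $o(n^{-1/4})$, the alternating product of two resolvents can fail to converge weakly to a common zero. For two or more operators in Hilbert space with one bounded doubling parameter sequence $\{\rho_n\}$, weak convergence to a common zero is guaranteed if and only if $\liminf\rho_n^2\sum_{k\le n}\rho_k^2>0$. In the Banach spaces of the original theorem, if they are also $q$-uniformly smooth, a divergent series condition gives weak convergence of weighted means.

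**Keywords:** Maximal monotone operator, Proximal point algorithm, Vanishing parameters, Equilibrium problem, Variational inequality.

**2020 Mathematics subject classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $E$ is a real smooth Banach space that is 2-uniformly convex with constant $1/c$, that is,
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+c^2\|y\|^2\qquad(x,y\in E).\tag{1.1}$$
Such a space is reflexive, and its normalized duality mapping $J:E\to E^*$ is a strictly monotone bijection. We call $J$ weakly sequentially continuous if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. For $1<q\le2$, the space is $q$-uniformly smooth if there is $M_0$ such that $\|x+y\|+\|x-y\|\le2+M_0\|y\|^q$ whenever $\|x\|=1$. We write $q'=q/(q-1)$. The letter $H$ denotes a real Hilbert space, where $J=I$, $c=1$ and $q=2$.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Let $C\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. The resolvent of a maximal monotone operator $T:E\rightrightarrows E^*$ is $J_r^T=(J+rT)^{-1}J$, $r>0$. A mapping $A:C\to E^*$ is $\alpha$-inverse-strongly monotone, $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

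We call a sequence of mappings $U_n:C\to E$, with fixed point sets $F(U_n)$, *admissible* if:

- $\phi(p,U_nx)\le\phi(p,x)$ for all $n$, $x\in C$ and $p\in\bigcap_kF(U_k)$;
- whenever $n_k\to\infty$, $x_k\rightharpoonup x$ in $C$ and $U_{n_k}x_k-x_k\to0$, we have $x\in\bigcap_kF(U_k)$.

For $i=1,\dots,m$, where $m\ge1$, let
$$\Theta_i(x,y)=f_i(x,y)+\langle y-x,A_ix\rangle+\varphi_i(y)-\varphi_i(x).$$
Here $A_i:C\to E^*$ is continuous and monotone, $\varphi_i:C\to\mathbb R$ is convex and lower semicontinuous, and $f_i:C\times C\to\mathbb R$ satisfies the usual conditions:

- $f_i(x,x)=0$ and $f_i(x,y)+f_i(y,x)\le0$;
- $\limsup_{t\downarrow0}f_i(tz+(1-t)x,y)\le f_i(x,y)$;
- $f_i(x,\cdot)$ is convex and lower semicontinuous.

The associated generalized mixed equilibrium problem has solution set $\Omega_i=\{x\in C:\Theta_i(x,y)\ge0\ \forall y\in C\}$. Its resolvent $K_r^{\Theta_i}$ is recalled in Lemma 2.2.

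The basic method for finding a common zero of maximal monotone operators $T_1,\dots,T_l$ is
$$x_{n+1}=J^{T_l}_{\rho_{l,n}}\circ\dots\circ J^{T_1}_{\rho_{1,n}}x_n.\tag{1.2}$$
In 1976 Rockafellar [18] proved weak convergence for $l=1$ in Hilbert space when $\liminf\rho_{1,n}>0$. In 1978 Brézis and Lions [5] weakened this to the sharp condition $\sum\rho_{1,n}^2=\infty$, which permits $\rho_{1,n}=n^{-1/2}$. In 1979 Passty [16] studied products of resolvents with parameters in $\ell_2\setminus\ell_1$. His theorem concerns averages of the iterates and zeros of the sum of the operators. The weak convergence theorems of Combettes [9] for common zeros, and of Kamimura, Kohsaka and Takahashi [12] in Banach spaces, keep the parameters away from zero.

In 2017, extending work of Cai and Bu [7], Alimohammady, Ramazannejad, Bagheri and Shahkoohi [2] considered the following scheme, with $u,u_1\in E$:
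$$\begin{aligned}
x_n&=K^{\Theta_m}_{r_{m,n}}\circ\dots\circ K^{\Theta_1}_{r_{1,n}}u_n,\\
z_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
y_n&=J^{S_{l'}}_{\rho'_{l',n}}\circ\dots\circ J^{S_1}_{\rho'_{1,n}}z_n,\\
w_n&=J^{-1}\big[\mu_n(\alpha_nJu+\beta_nJe_n+\gamma_nJS'_ny_n+\eta_nJT'_nz_n)+(1-\mu_n)Jx_n\big],\\
u_{n+1}&=J^{T_l}_{\rho_{l,n}}\circ\dots\circ J^{T_1}_{\rho_{1,n}}w_n.
\end{aligned}\tag{1.3}$$
Their main result, [2, Theorem 3.1], gives weak convergence to a point of
$$F=\bigcap_nF(T'_n)\cap\bigcap_nF(S'_n)\cap\bigcap_jT_j^{-1}0\cap\bigcap_kS_k^{-1}0\cap\bigcap_i\Omega_i\cap VI(C,A),$$
where $VI(C,A)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \forall y\in C\}$. Its conditions (vi)–(ix) require
$$\underline\rho_n:=\min_{i,j,k}\{1,\lambda_n,r_{i,n},\rho_{j,n},\rho'_{k,n}\}$$
to be bounded away from zero. The later theory of weakly regular sequences of operators [8] does not remove this requirement, since resolvents with vanishing parameters are in general not weakly regular.

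We study how fast $\underline\rho_n$ may tend to zero. Theorem 3.1 contains the theorem of [2] and, in $q$-uniformly smooth spaces, gives convergence of weighted means under a condition of Brézis–Lions type. The principal results concern the iterates themselves in Hilbert space:

- For regularly changing parameters and fixed nonexpansive mappings $T',S'$, the condition $\liminf n^{1/4}\underline\rho_n>0$ suffices (Theorem 3.2).
- The Brézis–Lions theorem fails for two operators with a common zero, and the exponent $1/4$ cannot be increased (Theorem 3.4 and Corollary 3.5).
- For (1.2) with $l\ge2$ and a common bounded doubling parameter sequence, the exact condition is $\liminf\rho_n^2\sum_{k\le n}\rho_k^2>0$ (Theorem 3.6).

To our knowledge these three results are new.

## 2. Preliminaries

We begin with known facts.

**Lemma 2.1.** [1, 17] *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in C$. A monotone operator $T:E\rightrightarrows E^*$ is maximal if and only if $J+rT$ is onto for all $r>0$.*

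**Lemma 2.2.** [19] *For $x\in E$ and $r>0$ there is a unique $z=K_r^{\Theta_i}x\in C$ such that $\Theta_i(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$.*

Following [3], put $B_iz=\{z^*:\Theta_i(z,y)\ge\langle y-z,z^*\rangle\ \forall y\in C\}$ for $z\in C$, and $B_iz=\emptyset$ otherwise. This operator is monotone, and it is maximal by the two lemmas. Moreover $B_i^{-1}0=\Omega_i$ and $K_r^{\Theta_i}=J_r^{B_i}$. We therefore treat $K_r^{\Theta_i}$ as a resolvent.

By (1.1), the function $t\mapsto\|y+t(x-y)\|^2-c^2t^2\|x-y\|^2$ is convex. Hence
$$\phi(x,y)\ge c^2\|x-y\|^2.\tag{2.1}$$
Direct expansion gives
$$\phi(p,a)-\phi(p,b)-\phi(b,a)=2\langle b-p,Ja-Jb\rangle.\tag{2.2}$$
If $Jw=\sum_it_iJa_i$ is a convex combination, it also gives
$$\phi(p,w)=\sum_it_i\big[\phi(p,a_i)-\phi(w,a_i)\big].\tag{2.3}$$

Fix $0<\bar\lambda<2c^2\alpha$ and put $\kappa_0=1-\bar\lambda/(2c^2\alpha)$. An *elementary mapping* $R_r$ is either

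- a resolvent $J_r^T$, with solution set $T^{-1}0$, or
- the mapping $\Pi_CJ^{-1}(J-rA)$ on $C$, $0<r\le\bar\lambda$, with solution set $VI(C,A)$.

The next two lemmas are standard in substance. We include their short proofs.

**Lemma 2.3.** *Let $R_r$ be elementary and $b=R_ra$.*

(a) *If $p$ is in the solution set, then $\phi(p,b)\le\phi(p,a)-\kappa_0\phi(b,a)$.*

(b) *If $E=H$ and $\tilde b=R_r\tilde a$, then $\|b-\tilde b\|^2+\kappa_0\|(a-b)-(\tilde a-\tilde b)\|^2\le\|a-\tilde a\|^2$.*

(c) *If $E=H$, then $\|R_{r'}a-b\|\le|1-r'/r|\,\|a-b\|$.*

*Proof.* For a resolvent, (a) and (b) follow from monotonicity and (2.2). For the second kind of mapping, Lemma 2.1 gives
$$\begin{aligned}\langle b-p,Ja-Jb\rangle&\ge r\langle b-p,Aa-Ap\rangle\\&\ge r\alpha\|Aa-Ap\|^2-r\|a-b\|\,\|Aa-Ap\|\ge-\frac r{4\alpha}\|a-b\|^2.\end{aligned}$$
Now (2.1) and (2.2) yield (a). In $H$, adding the projection inequalities for $b$ and $\tilde b$ gives in the same way
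$$\langle b-\tilde b,(a-b)-(\tilde a-\tilde b)\rangle\ge r\langle b-\tilde b,Aa-A\tilde a\rangle\ge-\frac r{4\alpha}\|(a-b)-(\tilde a-\tilde b)\|^2,$$
which yields (b).

For a resolvent, (c) follows from nonexpansiveness and $b=J^T_{r'}\big(b+\frac{r'}r(a-b)\big)$. This covers the second kind too: for fixed $a$, use the operator $y\mapsto N_C(y)+Aa$, where $N_C$ is the normal cone. □

**Lemma 2.4.** *If $E$ is $q$-uniformly smooth, then on each bounded set $\|Ja-Jb\|^{q'}\le M\phi(b,a)$ for some constant $M$.*

*Proof.* For $b$ in the set and $\|h\|\le1$,
$$\phi(b+h,b)\le\|b+h\|^2+\|b-h\|^2-2\|b\|^2\le2M_0\|b\|^{2-q}\|h\|^q+2\|h\|^2\le M_1\|h\|^q.$$
Take $M_1$ larger than all the values $\|Ja-Jb\|$. By (2.2),
$$0\le\phi(b+h,a)\le\phi(b,a)-2\langle h,Ja-Jb\rangle+M_1\|h\|^q.$$
Choose $h$ with $M_1\|h\|^{q-1}=\|Ja-Jb\|$ and $\langle h,Ja-Jb\rangle=\|h\|\,\|Ja-Jb\|$. □

The exponent $1/4$ comes from the following lemma. Its proof starts with the familiar argument for summable monotone sequences [5, 10].

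**Lemma 2.5.** *Let $\{d_n\}$ be a sequence in a Hilbert space with $\sum\|d_n\|^2<\infty$. Suppose that, for constants $\kappa,M>0$ and all large $n$,*
$$0\le\sigma_n\le M\|d_n\|,\qquad\sigma_{n+1}^2+\kappa\|d_{n+1}-d_n\|^2\le\Big(\sigma_n+\frac Mn\|d_n\|\Big)^2.\tag{2.4}$$
*Then $\|d_n\|=o(n^{-1/4})$.*

*Proof.* Put $\Lambda_n=\sum_{k\ge n}\|d_k\|^2$, and choose $j\in[n,2n)$ with $\|d_j\|^2\le\Lambda_n/n$. By the Cauchy–Schwarz inequality, $\sum_{k=n}^{4n}\|d_k\|/k\le2\sqrt{\Lambda_n/n}$. Since $\sigma_{k+1}\le\sigma_k+M\|d_k\|/k$, we have $\sigma_k=O(\sqrt{\Lambda_n/n})$ uniformly for $j\le k\le4n$. Summing (2.4) now gives
$$\kappa\sum_{k=j}^{4n-1}\|d_{k+1}-d_k\|^2\le\sigma_j^2+\sum_{k=j}^{4n-1}\Big(\frac{2M\sigma_k\|d_k\|}k+\frac{M^2\|d_k\|^2}{k^2}\Big)=O(\Lambda_n/n).$$
Therefore, for $2n\le i\le4n$,
$$\|d_i\|^2\le\|d_j\|^2+\sum_{k=j}^{4n-1}\|d_{k+1}-d_k\|\big(\|d_k\|+\|d_{k+1}\|\big)=O(\Lambda_n/\sqrt n).$$
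As $\Lambda_n\to0$, the lemma follows. □

## 3. Main Results

We impose the following standing assumptions on (1.3).

**(H1)** $J$ is weakly sequentially continuous, the $\Theta_i$ are as in Section 1, and $A$ is $\alpha$-inverse-strongly monotone. The operators $T_j,S_k$ are maximal monotone with $D(S_k)\subset C$. The sequences $\{T_n'\},\{S_n'\}$ are admissible, and $F\ne\emptyset$.

**(H2)** The sequence $\{e_n\}$ is bounded. The numbers $\alpha_n,\beta_n,\gamma_n,\eta_n,\mu_n\in[0,1]$ satisfy $\alpha_n+\beta_n+\gamma_n+\eta_n=1$, and $\varepsilon_n:=\mu_n(\alpha_n+\beta_n)$ is summable. Each of $\mu_n\gamma_n$, $\mu_n\eta_n$, $1-\mu_n$ has a positive lower limit.

**(H3)** $r_{i,n},\rho_{j,n},\rho'_{k,n}>0$ and $0<\lambda_n\le\bar\lambda<2c^2\alpha$.

These assumptions follow from those of [2, Theorem 3.1]. In particular, the relatively nonexpansive sequences there are admissible: each converges uniformly on bounded sets to a mapping whose asymptotic fixed points are the common fixed points of the sequence.

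The method (1.2) is the case $C=E$, $\Theta_i=0$, $A=0$, $S_k=0$, $T_n'=S_n'=I$, $\alpha_n=\beta_n=0$, with constant weights and with the unused parameters equal to $1$.

**Theorem 3.1.** *Assume* (H1)–(H3), *and let $\{x_n\}$ be generated by* (1.3).

(a) *If $\liminf\underline\rho_n>0$, then $\{x_n\}$ converges weakly to a point of $F$.*

(b) *If $E$ is $q$-uniformly smooth and $\sum\underline\rho_n^{\,q'}=\infty$, then there is $x^*\in F$ such that $\sum_{n:\,x_n\notin U}\underline\rho_n^{\,q'}<\infty$ for every weakly open $U\ni x^*$. Consequently*
$$\frac{\sum_{k\le n}\underline\rho_k^{\,q'}x_k}{\sum_{k\le n}\underline\rho_k^{\,q'}}\rightharpoonup x^*.$$

*Proof.* **Step 1. An energy estimate.** The $n$th iteration applies $m+1+l'+l$ elementary mappings. Let $D_n$ be the sum of $\phi(b,a)$ over their input–output pairs $(a,b)$, plus
$$\phi(w_n,S_n'y_n)+\phi(w_n,T_n'z_n)+\phi(w_n,x_n).$$
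Let $p\in F$. By (2.3) and admissibility, there is a constant $M$ such that
$$\begin{aligned}\phi(p,w_n)\le M\varepsilon_n&+\mu_n\gamma_n[\phi(p,y_n)-\phi(w_n,S'_ny_n)]+\mu_n\eta_n[\phi(p,z_n)-\phi(w_n,T'_nz_n)]\\&+(1-\mu_n)[\phi(p,x_n)-\phi(w_n,x_n)].\end{aligned}$$
Apply Lemma 2.3(a) to each elementary mapping. By (H2), there is $\kappa>0$ such that for large $n$
$$\phi(p,u_{n+1})\le\phi(p,u_n)-\kappa D_n+M\varepsilon_n.$$
Thus $\phi(p,u_n)$ converges, $\{u_n\}$ is bounded and $\sum D_n<\infty$. By (2.1), all the intermediate points of the $n$th iteration, including $S_n'y_n$ and $T_n'z_n$, lie within $O(\sqrt{D_n})$ of $u_n$.

**Step 2. At most one weak cluster point lies in $F$.** Let $p,p'\in F$ be weak cluster points of $\{x_n\}$, hence of $\{u_n\}$. Since $\phi(p,u_n)-\phi(p',u_n)$ converges, so does $\langle p-p',Ju_n\rangle$. Weak sequential continuity gives $\langle p-p',Jp-Jp'\rangle=0$, so $p=p'$.

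**Step 3. Good sets of indices.** Call an infinite set $N\subset\mathbb N$ *good* if either

- $\inf_{n\in N}\underline\rho_n>0$, or
- $E$ is $q$-uniformly smooth and $D_n=o(\underline\rho_n^{\,q'})$ along $N$.

We claim that if $x_n\rightharpoonup x$ along a good set, then $x\in F$.

Admissibility and Step 1 show that $x$ is fixed by every $T_n'$ and $S_n'$. Consider one of the elementary mappings, with input $a_n$, output $b_n$ and parameter $r_n\ge\underline\rho_n$. Put $v_n=(Ja_n-Jb_n)/r_n$. Along the good set,
$$\langle b_n-y,v_n\rangle\to0\qquad(y\in E).\tag{3.1}$$
In the second case of the definition, this holds because $v_n\to0$ by Lemma 2.4. In the first case, it holds because $Ja_n-Jb_n\rightharpoonup0$ and
$$\langle b_n,Ja_n-Jb_n\rangle=\langle b_n-a_n,Ja_n\rangle+\|a_n\|^2-\|b_n\|^2\to0.$$

If the mapping is a resolvent of $T$, then $v_n\in Tb_n$. By (3.1), $\langle y-x,y^*\rangle\ge0$ whenever $y^*\in Ty$, and maximality gives $0\in Tx$.

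Otherwise $(a_n,b_n)=(x_n,z_n)$. Since $\{Ax_n\}$ is bounded, for $y\in C$ we have
$$\langle y-x_n,Ay\rangle\ge\langle y-z_n,Ax_n\rangle+o(1)\ge\langle y-z_n,v_n\rangle+o(1).$$
Thus $\langle y-x,Ay\rangle\ge0$ for all $y\in C$. Replacing $y$ by $x+t(y-x)$ and letting $t\downarrow0$ gives $x\in VI(C,A)$. This proves the claim.

Together with Step 2, it shows that along every good set $\{x_n\}$ converges weakly to one and the same point $x^*\in F$.

**Step 4. Conclusion.** In case (a), $\mathbb N$ is good. In case (b), every set $N$ with $\sum_{n\in N}\underline\rho_n^{\,q'}=\infty$ contains a good set, because $\sum D_n<\infty$. So $x^*$ exists, and $\{n:x_n\notin U\}$ cannot be such a set. Taking $U=\{x:|\langle x-x^*,f\rangle|<\epsilon\}$ with $f\in E^*$, and using boundedness, gives the convergence of the means. □

Part (a) is the theorem of [2] without its hypothesis $\|Ax\|\le\|Ax-Av\|$ for $x\in C$, $v\in F$, and with a larger range for $\lambda_n$. That this hypothesis can be avoided in methods of this kind is known; see [6, 14].

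We now turn to convergence of the whole sequence when $\underline\rho_n\to0$. Call a positive sequence $\{r_n\}$ *regular* if $|r_{n+1}-r_n|=O(r_n/n)$.

**Theorem 3.2.** *Assume* (H1)–(H3) *with $E=H$, and let $T_n'=T'$ and $S_n'=S'$ be nonexpansive and independent of $n$. Suppose that $\{r_{i,n}\}$, $\{\lambda_n\}$, $\{\rho_{j,n}\}$, $\{\rho'_{k,n}\}$ are regular, and that the increments of $\{\mu_n\gamma_n\}$ and $\{\mu_n\eta_n\}$ are $O(1/n)$. If*
$$\liminf_{n\to\infty}n^{1/4}\underline\rho_n>0,$$
*then the sequence $\{x_n\}$ generated by* (1.3) *converges weakly to a point of $F$.*

*Proof.* Put $a_n=\mu_n\gamma_n$ and $b_n=\mu_n\eta_n$. In Steps 1–3 we assume $\varepsilon_n=0$, so that
$$w_n=x_n-a_n(x_n-S'y_n)-b_n(x_n-T'z_n).\tag{3.2}$$
Run one iteration from an arbitrary point $v\in H$, using the parameters of index $n$, and call the result $G_nv$. Let $d_n(v)$ be the vector, in a finite power of $H$, whose components are the differences input minus output of all the elementary mappings, together with the two differences $x-S'y$ and $x-T'z$ in (3.2). Put $d_n=d_n(u_n)$ and $\sigma_n=\|u_{n+1}-u_n\|$.

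The numbers $\|d_n\|^2$ and $D_n$ are comparable, so $\sum\|d_n\|^2<\infty$. Also $\sigma_n=O(\|d_n\|)$.

**Step 1. Changing the starting point.** There is $\kappa>0$ such that, for large $n$ and all $v,\tilde v\in H$,
$$\|G_nv-G_n\tilde v\|^2+\kappa\|d_n(v)-d_n(\tilde v)\|^2\le\|v-\tilde v\|^2.\tag{3.3}$$
Indeed, let $\Delta$ denote differences between the two runs, and put $c_n=1-a_n-b_n$. The identity for the squared norm of a convex combination and the nonexpansiveness of $S',T'$ give
$$\begin{aligned}\|\Delta w\|^2\le{}&c_n\|\Delta x\|^2+a_n\|\Delta y\|^2+b_n\|\Delta z\|^2\\&-c_na_n\|\Delta(x-S'y)\|^2-c_nb_n\|\Delta(x-T'z)\|^2.\end{aligned}$$
Now apply Lemma 2.3(b) to every elementary mapping, and use the positive lower limits of $a_n,b_n,c_n$.

**Step 2. Changing the parameters.** Compare the runs from $u_n$ with the parameters of indices $n$ and $n+1$. For each elementary mapping, Lemma 2.3(b) and (c) give
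$$\|R_{r'}\tilde a-R_ra\|\le\|\tilde a-a\|+|1-r'/r|\,\|a-R_ra\|.$$
By regularity, the last term is $O(\|d_n\|/n)$. Changing the weights in (3.2) also contributes $O(\|d_n\|/n)$. Since $S',T'$ are nonexpansive, corresponding intermediate points of the two runs differ by $O(\|d_n\|/n)$. Hence
$$\|G_{n+1}u_n-u_{n+1}\|+\|d_{n+1}(u_n)-d_n\|=O(\|d_n\|/n).\tag{3.4}$$

**Step 3. Convergence without errors.** Apply (3.3), with index $n+1$, to $u_{n+1}$ and $u_n$. With (3.4) and the triangle inequality, this gives (2.4). By Lemma 2.5,
$$D_n=O(\|d_n\|^2)=o(n^{-1/2})=o(\underline\rho_n^{\,2}).$$
So $\mathbb N$ is good in the sense of the preceding proof, and $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $F$.

**Step 4. Summable errors.** In general, define $G_n$ by (3.2) as above. The new third weight $1-a_n-b_n$ is at least $1-\mu_n$, so Steps 1–3 apply to the orbits of $\{G_n\}$. By boundedness, $\|u_{n+1}-G_nu_n\|\le M\varepsilon_n$.

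For large $N$, the error-free orbit started from $u_N$ at time $N$ converges weakly to some $p_N\in F$. By (3.3), it stays within $M\sum_{n\ge N}\varepsilon_n$ of $\{u_n\}$. Every weak cluster point of $\{u_n\}$ is therefore within this distance of $p_N$. Letting $N\to\infty$ shows that there is only one cluster point and that it belongs to the closed set $F$. Finally, $x_n-u_n\to0$. □

**Example 3.3.** The parameter conditions of Theorem 3.2 hold for
$$\mu_n=\tfrac12,\qquad\alpha_n=\beta_n=\tfrac1{4n^2},\qquad\gamma_n=\eta_n=\tfrac12-\tfrac1{4n^2},$$
$$r_{i,n}=\rho_{j,n}=\rho'_{k,n}=n^{-1/4},\qquad\lambda_n=\alpha n^{-1/4}.$$
Each of the conditions (vi)–(ix) of [2] fails here.

For a positive sequence $\{\rho_n\}$ we write from now on
$$\Sigma_n=\sum_{k\le n}\rho_k^2,\qquad t_n=\sum_{k<n}\rho_k.$$
Given $\{x_n\}$, we denote by $x(t)$ the piecewise affine curve with $x(t_n)=x_n$.

The next construction uses three known ideas. Prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [11]. Slowing down along a curve with translation invariant inner products is the device of Bauschke and Tung [4]. Comparing $x(t)$ with a continuous trajectory is as in [15]. Our additions are to fold the curve, so that it returns to one point infinitely often, and to restore monotonicity in coordinates that a projection then discards.

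**Theorem 3.4.** *Let $\{\rho_n\}$ be positive. Suppose that for every $\epsilon>0$ there are finite intervals $I\subset\mathbb N$, with $\min I$ arbitrarily large, such that*
$$\sum_{n\in I}\rho_n^2\ge1\qquad\text{and}\qquad\rho_n^2\Sigma_n\le\epsilon\quad(n\in I).\tag{3.5}$$
*Then there are a separable Hilbert space $H$, a closed subspace $V$ with orthogonal projection $P_V$, a maximal monotone operator $T$ with $0\in T0$, and $x_1\in V$, such that*
$$x_{n+1}=P_VJ^T_{\rho_n}x_n$$
*does not converge weakly.*

*Proof.* **Step 1. Choice of intervals.** For every $\theta\in(0,1)$ there are intervals $[a,b]\subset\mathbb N$, with $a$ arbitrarily large, such that
$$\sum_{n=a}^b\rho_n^2\le\theta,\qquad1\le\Sigma_b\le\theta\Big(\sum_{n=a}^b\rho_n\Big)^2.\tag{3.6}$$
To see this, note that (3.5) forces $\Sigma_n\to\infty$. Take $I$ as in (3.5) with $\epsilon=\theta^3/8$ and with $\Sigma_n\ge1$ on $I$. Then $\rho_n^2\le\theta/2$ on $I$, so some initial part $[a,b]$ of $I$ satisfies $\theta/2\le\sum_{n=a}^b\rho_n^2\le\theta$. On this part $\Sigma_b\le2\Sigma_n$, whence $\rho_n\le(2\epsilon/\Sigma_b)^{1/2}$. Thus $\sum_{n=a}^b\rho_n\ge\frac\theta2\big(\Sigma_b/(2\epsilon)\big)^{1/2}$, which proves (3.6).

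Let $\psi(r)$ be a positive multiple of $\cos^2\pi r$ for $|r|\le\frac12$ and zero elsewhere, with $\|\psi\|_{L^2}=1$. Put $L=\|\psi'\|_{L^2}$ and $\epsilon_k=2^{-k}/24$. Let $\{\mathbf f_k\}$ be the standard basis of $\ell_2$.

Start with $b_0=0$ and $h_0=2$. At stage $k\ge1$, first put
$$g_k=4L\sum_{j<k}\nu_j^{-1}\mathbf f_j,$$
where the $\nu_j$ come from the earlier stages. Next use (3.6) to choose $b_k\ge a_k>b_{k-1}$ such that $h_k:=\sum_{n=a_k}^{b_k}\rho_n\ge h_{k-1}$ and
$$\|g_k\|^2\sum_{n=a_k}^{b_k}\rho_n^2\le\epsilon_k,\qquad\frac{4L^2\Sigma_{b_k}}{h_k^2}\le\epsilon_k.\tag{3.7}$$
Finally put $\nu_k=(\epsilon_k/b_k)^{1/2}$ and $\xi_k=\nu_k\mathbf f_k$. Then
$$\langle\xi_k,g_k\rangle=0,\qquad\langle\xi_k-\xi_j,g_k-g_j\rangle=-4L\quad(j\ne k).\tag{3.8}$$

**Step 2. A folded curve.** Since $h_k\ge2$, we have $t_n\to\infty$. Let $\tau:[0,\infty)\to[0,\infty)$ be continuous, with $\tau(0)=0$ and slope $2/h_k$ on $(t_{b_{k-1}+1},t_{b_k+1})$. Its slope is nonincreasing and at most $1$.

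Call $(t_{a_k},t_{b_k+1})$ the $k$th *passage*. The function $\tau$ maps it onto an interval $(\tau_k-1,\tau_k+1)$, and these intervals are disjoint. Put $W_k=(\tau_k-\frac12,\tau_k+\frac12)$ and
$$V=L^2(\mathbb R)\oplus L^2(-\tfrac12,\tfrac12).$$
For compactly supported $f\in L^2(\mathbb R)$ define
$$Qf=\Big(f\,\mathbf 1_{\mathbb R\setminus\bigcup_kW_k},\ \sum_kf(\tau_k+\cdot)\big|_{(-1/2,1/2)}\Big)\in V.$$
The mapping $Q$ is linear, and it is bounded on functions supported in any fixed compact set. Moreover $\langle Qf,Q\tilde f\rangle=\langle f,\tilde f\rangle$ unless $f$ is nonzero on some $W_j$ and $\tilde f$ is nonzero on some $W_k$ with $j\ne k$.

Let $y(t)=Q\big[\psi(\cdot-\tau(t))\big]$. This curve is continuous and piecewise $C^1$. Derivatives below are taken away from the points $t_n$. The functions $\psi(\cdot-\tau(t))$ and $\psi'(\cdot-\tau(t))$ vanish on $W_k$ unless $t$ is in the $k$th passage. Consequently
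$$\|y(t)\|=1,\qquad\langle y(t),\dot y(t)\rangle=0,\qquad\|\dot y(t)\|=L\dot\tau(t).$$

The function $\chi(r)=\langle\psi(\cdot-r),\psi\rangle$ is even and $C^1$. It is nonincreasing for $r\ge0$, because $\psi$ is a positive superposition of indicators of centered intervals. If $s<t$ do not lie in two different passages, then
$$\langle y(t)-y(s),\dot y(t)-\dot y(s)\rangle=\big(\dot\tau(s)-\dot\tau(t)\big)\,\chi'\big(\tau(t)-\tau(s)\big)\le0.\tag{3.9}$$
For arbitrary $s,t$, the left side is at most $4L$.

For the unit vector $e=(0,\psi)\in V$,
$$\langle y(t),e\rangle=1\ \text{ if }\tau(t)=\tau_k,\qquad\langle y(t),e\rangle=0\ \text{ if }\tau(t)=\tau_k+1.\tag{3.10}$$

**Step 3. The operator.** Let $H=V\oplus\ell_2$. Put $(\xi(t),g(t))=(\xi_k,g_k)$ in the $k$th passage, and $(\xi(t),g(t))=(0,0)$ outside the passages. Consider the pairs
$$\big((y(t),\xi(t)),\ (-\dot y(t),-g(t))\big)\in H\times H,$$
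together with $(0,0)$. They form a monotone set:

- For two times in different passages, the $\ell_2$ coordinates contribute $4L$ by (3.8), and the $V$ coordinates contribute at least $-4L$.
- For any other two times, the $\ell_2$ coordinates contribute zero and (3.9) applies.
- The pairing with $(0,0)$ is zero.

Let $T$ be a maximal monotone extension of this set.

**Step 4. The iterates follow the curve.** Take $x_1=y(0)$, and write $J^T_{\rho_n}(x_n,0)=(x_{n+1},\zeta_n)$. For $t_n<t<t_{n+1}$ we have $(-\dot x(t),-\zeta_n/\rho_n)\in T(x_{n+1},\zeta_n)$. Monotonicity, the inequality $\langle v,w\rangle\le\frac14\|v+w\|^2$ and $\xi\perp g$ give
$$\langle x_{n+1}-y,\dot x-\dot y\rangle\le\frac1{\rho_n}\langle\zeta_n-\xi,\rho_ng-\zeta_n\rangle\le\frac{\|\xi\|^2+\rho_n^2\|g\|^2}{4\rho_n}.$$
Similarly,
$$\langle x-x_{n+1},\dot x-\dot y\rangle=(t_{n+1}-t)\langle\dot x,\dot y-\dot x\rangle\le\frac{\rho_n}4\|\dot y\|^2.$$
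Add these inequalities and integrate. By (3.7), for all $t\ge0$,
$$\|x(t)-y(t)\|^2\le\frac12\sum_k\Big(b_k\nu_k^2+\|g_k\|^2\sum_{n=a_k}^{b_k}\rho_n^2+\frac{4L^2\Sigma_{b_k}}{h_k^2}\Big)\le\frac32\sum_k\epsilon_k=\frac1{16}.$$
By (3.10), each of the inequalities $\langle x(t),e\rangle\ge\frac34$ and $\langle x(t),e\rangle\le\frac14$ holds at arbitrarily large times. Hence $\langle x_n,e\rangle$ does not converge. □

We say that the parameters $\{\rho_{j,n}\}$ *guarantee convergence* if (1.2) converges weakly to a common zero in every Hilbert space, for all maximal monotone $T_1,\dots,T_l$ having a common zero, and for every $x_1$.

**Corollary 3.5.** *Let $l\ge2$. If $\rho_{j,n}=o(n^{-1/4})$ for one index $j$, then the parameters do not guarantee convergence. The parameters $\rho_{j,n}=n^{-\theta_j}$, $\theta_j\ge0$, guarantee convergence if and only if $\max_j\theta_j\le1/4$.*

*Proof.* Put $\rho_n=\rho_{j,n}$. If $\sum\rho_n^2<\infty$, we use the classical example: $T_j$ is the rotation of $\mathbb R^2$ through a right angle, and the other operators are zero. The only common zero is $0$, whereas for $x_1\ne0$
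$$\|x_{n+1}\|^2=\|x_1\|^2\prod_{k\le n}(1+\rho_k^2)^{-1}\not\to0.$$

If $\sum\rho_n^2=\infty$, then (3.5) holds, because $\Sigma_n=o(\sqrt n)$ and so $\rho_n^2\Sigma_n\to0$. Take $T_j=T$ from Theorem 3.4. Let one other operator be $N_V$, all of whose resolvents equal $P_V$, and let the rest be zero. In either order, the projections of the iterates onto $V$ form the divergent sequence of Theorem 3.4.

The remaining implication follows from Theorem 3.2. □

When all the operators use the same parameter, regularity can be replaced by a doubling condition, and the exact criterion can be found. The sufficiency proof compares the orbit with its own time shift, in the spirit of Kobayashi's estimates [13].

**Theorem 3.6.** *Let $l\ge2$, and let $\{\rho_n\}$ be a positive sequence such that, for some $M\ge1$,*
$$\rho_n\le M,\qquad\rho_k\le M\rho_n\quad\text{whenever }n/2\le k\le2n.\tag{3.11}$$
*Then the parameters $\rho_{j,n}=\rho_n$ guarantee convergence if and only if*
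$$\liminf_{n\to\infty}\ \rho_n^2\sum_{k=1}^n\rho_k^2>0.\tag{3.12}$$

*Proof.* **Step 1. Necessity.** Suppose (3.12) fails. By the two examples in the preceding proof, it suffices to verify (3.5) when $\Sigma_n\to\infty$.

Fix $\epsilon>0$. If $\rho_n^2\Sigma_n\le\epsilon$ for all large $n$, the required intervals exist. Otherwise there are infinitely many $n$ with
$$\rho_n^2\Sigma_n\le\epsilon<\rho_{n+1}^2\Sigma_{n+1}.$$
Along these indices $\rho_n\to0$. For each fixed $i$, (3.11) gives
$$\Sigma_{n+1}\le M^2(2^{-i}n+1)+nM^{2i}\rho_n^2,$$
so $\Sigma_{n+1}=o(n)$ along them. On $I=[n/2,n]\cap\mathbb N$ we have $\rho_k^2\Sigma_k\le M^2\epsilon$, and
$$\sum_{k\in I}\rho_k^2\ge\frac{n\rho_{n+1}^2}{2M^4}\ge\frac{\epsilon n}{2M^4\Sigma_{n+1}}\to\infty.$$
As $\epsilon$ is arbitrary, (3.5) follows.

**Step 2. Approximate monotonicity.** Assume now (3.12), and choose $\kappa>0$ with $\rho_n^2\Sigma_n\ge\kappa^2$ for all $n$. Then $\Sigma_n\to\infty$ and $t_n\to\infty$. For an orbit of (1.2), put
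$$x_n^0=x_n,\qquad x_n^j=J^{T_j}_{\rho_n}x_n^{j-1},\qquad v_n^j=\frac{x_n^{j-1}-x_n^j}{\rho_n}\in T_jx_n^j,\qquad\delta_n=\rho_n\sum_j\|v_n^j\|.$$
By Step 1 of the proof of Theorem 3.1, $\Lambda_n:=\sum_{k\ge n}\delta_k^2\to0$.

Let $\rho(t)=\rho_n$ and $\delta(t)=\delta_n$ on $[t_n,t_{n+1})$, and put $\omega=\delta^2/\rho$. Then $\int_{t_n}^\infty\omega=\Lambda_n$. On $(t_n,t_{n+1})$ we have $\dot x=-\sum_jv_n^j$ and $\|x(t)-x_n^j\|\le\delta_n$. Monotonicity of each $T_j$ therefore gives, away from the nodes,
$$\langle x(t)-x(s),\dot x(t)-\dot x(s)\rangle\le\big(\delta(t)+\delta(s)\big)\Big(\frac{\delta(t)}{\rho(t)}+\frac{\delta(s)}{\rho(s)}\Big).\tag{3.13}$$
If $M^{-1}\le\rho(t)/\rho(s)\le M$, the right side is at most $2M(\omega(t)+\omega(s))$.

**Step 3. The orbit moves little over a long time.** For large $n$, let $n_0$ be the least index with $\Sigma_{n_0}\ge\Sigma_n/2$. Then $n_0\to\infty$ as $n\to\infty$. Put
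$$h_n=\kappa M^{-3}(\Sigma_n/2)^{1/2}.$$
For $n_0\le k\le n$, the bounds $k\ge\Sigma_k/M^2$ and $\rho_k\ge\kappa\Sigma_k^{-1/2}$ give
$$\rho_{k+1}+\dots+\rho_{2k}\ge k\rho_k/M\ge h_n.$$
Hence, by (3.11),
$$M^{-1}\le\frac{\rho(s+h)}{\rho(s)}\le M\qquad(t_{n_0}\le s\le t_n,\ 0\le h\le h_n).\tag{3.14}$$
For such $s$ and $h$, integration of (3.13) from $s$ to $t_n$ yields
$$\|x(t_n+h)-x_n\|^2\le\|x(s+h)-x(s)\|^2+8M\Lambda_{n_0}.\tag{3.15}$$
Since $\|\dot x\|\le\delta/\rho$, the Cauchy–Schwarz inequality and (3.14) give
$$\int_{t_{n_0}}^{t_n}\rho(s)\|x(s+h)-x(s)\|^2\,ds\le Mh\int_{t_{n_0}}^{t_n}\!\int_s^{s+h}\omega(t)\,dt\,ds\le Mh_n^2\Lambda_{n_0}.$$
Also $\int_{t_{n_0}}^{t_n}\rho=\Sigma_{n-1}-\Sigma_{n_0-1}\ge\Sigma_n/4$ for large $n$. Averaging (3.15) with the weight $\rho(s)$, we obtain
$$\sup_{0\le h\le h_n}\|x(t_n+h)-x_n\|^2\le\Big(\frac{4Mh_n^2}{\Sigma_n}+8M\Big)\Lambda_{n_0}\to0.\tag{3.16}$$

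**Step 4. Sufficiency.** By (3.14),
$$\int_{t_n}^{t_n+h_n}\rho\ge\frac{h_n\rho_n}M\ge\frac{\kappa^2}{\sqrt2M^4},\qquad\text{while}\qquad\int_{t_n}^{t_n+h_n}\rho\,(\delta/\rho)^2\le\Lambda_n.$$
So $[t_n,t_n+h_n]$ meets an interval $[t_{k(n)},t_{k(n)+1})$, with $n\le k(n)\le2n$, such that $\delta_{k(n)}/\rho_{k(n)}\to0$.

For (1.2) we have $D_k\le\delta_k^2$ and $\underline\rho_k\ge\rho_k/M$. The indices $k(n)$ thus form a good set, and $x_{k(n)}$ converges weakly to a common zero. By (3.16) and $\delta_{k(n)}\to0$, we have $x_n-x_{k(n)}\to0$. Hence $\{x_n\}$ has the same weak limit. □

**Remark 3.7.** Theorem 3.6 covers every sequence lying between two positive multiples of $n^{-1/4}$, however it oscillates. For $\rho_n=n^{-\theta}$ with $1/4<\theta\le1/2$, the proximal iterates of one operator in Hilbert space converge weakly by [5], while those of two operators may diverge. In particular, the means in Theorem 3.1(b) cannot be replaced by the iterates.

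**Remark 3.8.** The proofs of Theorems 3.2 and 3.6 use the Hilbert structure and compare two different orbits. When the parameters vanish and either $E$ is not a Hilbert space or the fixed point mappings are only relatively nonexpansive, we claim only Theorem 3.1(b).
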